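\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vv}{{\cal V}}
\newcommand{\vc}{{\cal V}_C}
\newcommand{\vr}{{\cal V}_R}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{The Approximation Threshold for Biclustering\\ 0--1 Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biclustering asks for partitions of the rows and of the columns of a
matrix that cut it into nearly constant blocks. Puolam\"aki,
Hanhij\"arvi and Garriga showed that two optimal one-way clusterings
approximate the optimum within $1+\sqrt2$ under $L_1$-norm for 0--1
valued matrices, and within $2$ under squared $L_2$-norm. For 0--1
valued matrices we extend this guarantee to every finite $L_p$-norm,
with an explicit ratio $\alpha_p$, and we prove that no
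polynomial-time algorithm has a smaller ratio unless P${}={}$NP. The
lower bound holds even if the algorithm receives optimal one-way
clusterings and may exceed the numbers of clusters by any constant
factor. With such a factor, every ratio above $\alpha_p$ is attained
in polynomial time. In particular, $\alpha_1=1+\sqrt2$ and
$\alpha_2=2$ are exact approximation thresholds.
\end{abstract}

\section{Introduction}

In one-way clustering, a set of vectors is divided into $K$ groups and
each group is represented by a center. The $K$-median problem measures
the error by the $L_1$-norm, and the $K$-means problem by the squared
$L_2$-norm. Both have constant-factor approximation algorithms
\cite{Arya04,Anand26}.

In {\em biclustering}, the rows and the columns of a matrix are both
divided into groups. Each pair of a row group and a column group forms
a {\em bicluster}, which is represented by a single number. The
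problem contains one-way clustering as a special case, and it has a
second difficulty of its own: the two partitions have to fit each
other.

Puolam\"aki, Hanhij\"arvi and Garriga \cite{PHG08} bounded the loss
from ignoring this second difficulty. Optimal row and column
clusterings, computed separately, cost at most $1+\sqrt2$ times the
optimum under $L_1$-norm for 0--1 valued matrices, and at most twice
the optimum under squared $L_2$-norm. Their scheme makes no attempt to
coordinate the partitions. One might therefore expect a better ratio
from an algorithm that does, for instance by alternating between rows
and columns or by rounding a joint relaxation.

We show that no efficient algorithm has a better ratio, unless
P${}={}$NP. More generally, we consider the sum of $p$th powers of the
errors on 0--1 valued matrices. We find a constant $\alpha_p$ such
that the scheme has ratio $\alpha_p$, while every smaller ratio is
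NP-hard to achieve. The hardness holds on matrices whose optimal
one-way clusterings can be computed in polynomial time, so it comes
entirely from coordinating the two partitions.

In the hard matrices, an entry is the conjunction of many almost
independent bits. Every large row cluster loses track of at least one
bit, and so does every large column cluster. A biclustering is cheap
only if the two sides lose the same bit, and arranging this amounts to
solving an instance of Label Cover. The constant $\alpha_p$ is the
largest ratio between the cost of losing two bits and the cost of
losing one.

Finally, the assumption of optimal one-way clusterings can be dropped
if the numbers of clusters may grow by a constant factor. In that
setting $\alpha_p$ is the exact threshold for ordinary polynomial-time
algorithms.

\subsection{Related work}

The closest work is \cite{PHG08}. We reuse its reduction of the upper
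bound to an inequality for a single bicluster. Its extremal bicluster
for $L_1$-norm, a rectangle of 1's covering half of the entries, is
also the starting point of our hard matrices. The lower bound given
there is $2$, and it concerns only the scheme itself.

Anagnostopoulos, Dasgupta and Kumar \cite{ADK12} analyzed the same
scheme independently. For real valued matrices they obtained the ratio
$2$ for squared $L_2$-norm, and the ratio $3$ for every $L_p$-norm,
which is $3^p$ for the sum of $p$th powers. On 0--1 valued matrices we
replace $3^p$ by $2$ when $2\le p\le4$, and by less than
$3\cdot1.21^{p}$ for all $p$. Jegelka, Sra and Banerjee \cite{JSB08}
extended the scheme to tensors and Bregman divergences. The maximum
norm, which we do not treat, is studied in \cite{BFHN15}.

Exact biclustering is NP-hard \cite{PHG08,ADK12,Feige14}. For the
costs considered here, the published inapproximability factors that we
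know of are inherited from one-way clustering. For $K$-means and for
$K$-median under $L_1$-norm they are about $1.06$ under randomized
reductions, and $1+1/e$ under a form of the Johnson Coverage
Hypothesis \cite{CKL22}. These bounds do not apply to an algorithm
that receives optimal one-way clusterings.

Our reduction starts from the hardness of Label Cover
\cite{Feige98,Raz98}, and it uses standard second-moment estimates for
inner products, as in Lindsey's lemma (see \cite{CG88}). One-way
clustering with additional clusters is well studied; see \cite{MMSW15}
for $K$-means. The version that we need follows from the known
techniques of sampling candidate centers \cite{IKI94,OR02} and adding
centers greedily.

\section{Definitions}

We mostly keep the notation of \cite{PHG08}. The input is an
$N\times M$ matrix $X$ and positive integers $K_r$ and $K_c$. We write
$[n]=\{1,\ldots,n\}$, and $X(R,C)$ for the submatrix with rows $R$ and
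columns $C$. Fix an exponent $1\le p<\infty$. The dissimilarity of a
submatrix $Y$ is
\[
\vv(Y)=\min_{z\in\mathbb R}\sum_{y\in Y}|y-z|^p .
\]
The two cases of \cite{PHG08} are $p=1$ and $p=2$. Let $\vr(Y)$ be the
sum of $\vv$ over the columns of $Y$, and $\vc(Y)$ the sum of $\vv$
over its rows.

A row partition ${\cal R}$ has one-way cost
$\sum_{R\in{\cal R}}\vr(X(R,[M]))$, and a column partition ${\cal C}$
has one-way cost $\sum_{C\in{\cal C}}\vc(X([N],C))$. Their minima over
partitions with at most $K_r$ and $K_c$ clusters are denoted by $L_R$
and $L_C$. The biclustering $({\cal R},{\cal C})$ has cost
\[
\sum_{R\in{\cal R}}\sum_{C\in{\cal C}}\vv(X(R,C)),
\]
and $L^*$ is the minimum of this cost with at most $K_r$ row clusters
and $K_c$ column clusters. We write $L$ for the cost of the following
scheme.

\begin{center}
\begin{tabular}{p{0.9\linewidth}}
\hline
\textbf{Input:} $X$, $K_r$, $K_c$\\
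${\cal R}={}$an optimal one-way clustering of the rows, of cost $L_R$\\
${\cal C}={}$an optimal one-way clustering of the columns, of cost $L_C$\\
\textbf{Output:} the biclustering $({\cal R},{\cal C})$\\
\hline
\end{tabular}
\end{center}

For $\beta\ge1$, a {\em $\beta$-biclustering} has at most $\beta K_r$
row clusters and at most $\beta K_c$ column clusters. Its cost is
always compared with $L^*$, the optimum for $K_r$ and $K_c$.

If $Y\in\{0,1\}^{n\times m}$ has a fraction $\theta$ of 1's, called
its {\em density}, then $\vv(Y)=nm\,\phi(\theta)$, where
\begin{equation}
\phi(\theta)=\min_{0\le z\le1}\left(\theta(1-z)^p+(1-\theta)z^p\right).
\label{eq:phi}
\end{equation}
For $p=1$ we have $\phi(\theta)=\min(\theta,1-\theta)$. For $p>1$,
differentiation gives
\begin{equation}
\phi(\theta)=\frac{\theta(1-\theta)}{\left(\theta^a+(1-\theta)^a\right)^{1/a}},
\qquad a=\frac1{p-1}.
\label{eq:phip}
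\end{equation}
The function $\phi$ is concave, being a minimum of affine functions.
It satisfies $\phi(\theta)=\phi(1-\theta)$, $\phi(0)=0$ and
$\phi(\frac12)=2^{-p}$, and $\phi(\theta)/\theta\to1$ as $\theta\to0$.
We define
\begin{equation}
\alpha_p=\sup_{0<x<1}\frac{\phi(x^2)}{x\,\phi(x)}.
\label{eq:alpha}
\end{equation}
Letting $x\to1$ shows that $\alpha_p\ge2$.

In statements about running time, $p$ is a fixed rational number. The
costs that our algorithms compare are then integer combinations of a
fixed finite set of algebraic numbers, so they can be compared exactly
in polynomial time.

\section{Approximation threshold}

Our main result is the following.

\begin{thm}
\label{thm:main}
For 0--1 valued matrices, the following statements hold.
\begin{itemize}
\item[(a)] The scheme satisfies $L\le\alpha_pL^*$.
\item[(b)] Let $\varepsilon>0$ and $\beta\ge1$. Unless
  $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a
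  $\beta$-biclustering of cost at most $(\alpha_p-\varepsilon)L^*$,
  even if it is given optimal one-way clusterings of the rows and of
  the columns.
\item[(c)] For every $\varepsilon>0$ there is a constant $\beta$ such
  that a $\beta$-biclustering of cost at most
  $(\alpha_p+\varepsilon)L^*$ can be found in polynomial time from
  $X$, $K_r$ and $K_c$ alone.
\end{itemize}
Here $\alpha_1=1+\sqrt2$, and $\alpha_p=2$ for $2\le p\le4$. For all
$p$,
\begin{equation}
\left(\frac{1+\sqrt2}2\right)^{p-1}\le\alpha_p\le
3\left(\frac{1+\sqrt2}2\right)^{p-1}.
\label{eq:growth}
\end{equation}
\end{thm}

We derive the theorem from three lemmas.

\begin{lem}
\label{lem:block}
Every 0--1 valued matrix $Y$ satisfies
\begin{equation}
\vv(Y)\le\tfrac12\alpha_p\left(\vr(Y)+\vc(Y)\right),
\label{eq:block}
\end{equation}
and $\alpha_p$ has the values and bounds stated in Theorem
\ref{thm:main}.
\end{lem}

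\begin{lem}
\label{lem:hard}
Let $0<\varepsilon<1$ and $\beta\ge1$. There are constants $b_1>0$ and
$b_2>(\alpha_p-\varepsilon)b_1$, and a polynomial-time reduction from
an NP-hard promise problem, with the following properties. The
reduction outputs a 0--1 valued matrix $X$ and positive integers
$K_r$, $K_c$ and $T$ such that
\begin{itemize}
\item[(i)] optimal one-way clusterings of $X$ can be found in
  polynomial time;
\item[(ii)] for a yes-instance, $L^*\le b_1T$;
\item[(iii)] for a no-instance, every $\beta$-biclustering costs at
  least $b_2T$.
\end{itemize}
\end{lem}

\begin{lem}
\label{lem:oneway}
For every $\gamma\in(0,1)$ there is a constant $\beta$ such that the
rows of a 0--1 valued matrix can be partitioned in polynomial time
into at most $\beta K_r$ clusters of one-way cost at most
$(1+3\gamma)L_R$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\vv(Y)\ge\max(\vr(Y),\vc(Y))$ for every $Y$, and hence
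$L^*\ge\max(L_R,L_C)$. As in \cite{PHG08}, we sum Equation
(\ref{eq:block}) over the biclusters of any pair $({\cal R},{\cal C})$.
This bounds the cost of the pair by $\frac12\alpha_p$ times the sum of
its two one-way costs. Optimal one-way clusterings give (a). Lemma
\ref{lem:oneway}, applied to $X$ and to its transpose with a small
$\gamma$, gives (c).

For (b), we may assume $\varepsilon<1$. Run the supposed algorithm on
the output of Lemma \ref{lem:hard}, with the clusterings from (i). The
result costs at most $(\alpha_p-\varepsilon)b_1T$ for a yes-instance
and at least $b_2T$ for a no-instance. Evaluating its cost to a fixed
relative precision therefore decides the promise problem.
\end{proof}

Lemmas \ref{lem:block}, \ref{lem:hard} and \ref{lem:oneway} are proved
in Sections \ref{sec:upper}, \ref{sec:lower} and \ref{sec:oneway},
respectively.

\subsection{$L_p$-norm and a single bicluster}
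\label{sec:upper}

We first show that it is enough to check biclusters whose 1's form a
rectangle, that is, to prove
\begin{equation}
\phi(xy)\le\tfrac12\alpha_p\left(x\phi(y)+y\phi(x)\right)
\qquad\text{for all }x,y\in[0,1].
\label{eq:rect}
\end{equation}
We then show that it is enough to check $x=y$, where Equation
(\ref{eq:rect}) holds by the definition of $\alpha_p$.

\paragraph{Reduction to rectangles.}
Let $Y\in\{0,1\}^{n\times m}$ have density $\theta$ and column
densities $y_1\ge\cdots\ge y_m$, and put $y_{m+1}=0$. Move the 1's of
every column to its top. This preserves $\vv(Y)$ and $\vr(Y)$. Before
the move, any $i$ rows contain at most $\sum_j\min(i,ny_j)$ ones, and
after it the top $i$ rows contain exactly that many. The new row sums
thus majorize the old ones, so by concavity $\vc(Y)$ does not
increase. After the move, a fraction $y_j-y_{j+1}$ of the rows has
density $j/m$. Hence the original matrix satisfies
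\[
\frac{\vr(Y)+\vc(Y)}{nm}\ge
S=\frac1m\sum_{j=1}^m\phi(y_j)+\sum_{j=1}^m(y_j-y_{j+1})\,\phi(j/m).
\]
We must show that $\phi(\theta)\le\frac12\alpha_pS$.

The function $S$ is concave on the simplex
$1\ge y_1\ge\cdots\ge y_m\ge0$, whose vertices are the vectors
$(1,\ldots,1,0,\ldots,0)$. On the section where the mean is $\theta$,
its minimum is attained at a vertex of the section, and such a vertex
lies on an edge of the simplex. We may therefore assume that, for some
$0\le b\le c\le1$ and $y\in[0,1]$, a fraction $b$ of the $y_j$ equal
$1$, a fraction $c-b$ equal $y$, and the rest are $0$. Then
\[
S=(c-b)\phi(y)+y\phi(c)+(1-y)\phi(b),\qquad\theta=yc+(1-y)b.
\]
Keep $y$ and $\theta$ fixed and let $b$ and $c$ be real. This
expression is concave in $(b,c)$, which ranges over a segment in the
triangle $0\le b\le c\le1$. Its minimum is attained at an endpoint,
and there are three cases.
\begin{itemize}
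\item If $b=c$, then $S=\phi(\theta)$, and we use $\alpha_p\ge2$.
\item If $b=0$, then $\theta=cy$ and $S=c\phi(y)+y\phi(c)$, and we use
  Equation (\ref{eq:rect}).
\item If $c=1$, then $1-\theta=(1-b)(1-y)$ and
  $S=(1-b)\phi(1-y)+(1-y)\phi(1-b)$, and we use Equation
  (\ref{eq:rect}) for $1-b$ and $1-y$.
\end{itemize}

\paragraph{Reduction to squares.}
Equation (\ref{eq:rect}) is immediate if $x$ or $y$ is $0$ or $1$.
Otherwise put $x=e^{-s}$, $y=e^{-t}$ and $\Psi(s)=e^s\phi(e^{-s})$.
Then $\alpha_p=\sup_{s>0}\Psi(2s)/\Psi(s)$, and Equation
(\ref{eq:rect}) says that
\[
\kappa=\sup_{0<s\le t}\frac{\Psi(s+t)}{\Psi(s)+\Psi(t)}
\]
is at most $\frac12\alpha_p$.

For $p=1$ we have $\Psi(s)=\min(e^s-1,1)$. If $s+t>\ln2$, scaling $s$
and $t$ down until $s+t=\ln2$ does not decrease the ratio. On
$[0,\ln2]$ the function $\Psi$ is convex, so replacing $s$ and $t$ by
their mean does not decrease it either. For $2s\le\ln2$ we have
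$\Psi(2s)/\Psi(s)=e^s+1$. Thus $2\kappa=\alpha_1=1+\sqrt2$.

Now let $p>1$, and write $w=e^s-1$ and $\ell=\ln\Psi'$. Equation
(\ref{eq:phip}) gives
\[
\Psi(s)=\frac{w}{(1+w^a)^{1/a}},\qquad
\Psi'(s)=\frac{1+w}{(1+w^a)^{1+1/a}}.
\]
With $g(w)=aw^a+(1+a)w^{a-1}$, it follows that
\begin{equation}
\ell'(s)=\frac{1-g(w)}{1+w^a}=-a+(1+a)\,\frac{1-w^{a-1}}{1+w^a}.
\label{eq:ell}
\end{equation}
If $\kappa\le1$ we are done, so assume $\kappa>1$. We have
$\Psi(s)/s\to1$ as $s\to0$ and $\Psi(s)\to1$ as $s\to\infty$. The
ratio defining $\kappa$ therefore has limit superior at most $1$ along
any sequence with $s\to0$ or $t\to\infty$. So $\kappa$ is attained at
some $0<s\le t$, where
\begin{equation}
\Psi(s+t)=\kappa\left(\Psi(s)+\Psi(t)\right),\qquad
\Psi'(s+t)=\kappa\Psi'(s)=\kappa\Psi'(t).
\label{eq:crit}
\end{equation}
It suffices to show that $s=t$, since then $\kappa\le\frac12\alpha_p$.

{\em Case $1<p<2$.} Here $a>1$ and $g$ increases from $0$ to $\infty$.
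So $\Psi'$ strictly increases up to some point and strictly decreases
after it. Since $\Psi'(s+t)>\Psi'(t)$, the point $t$ lies in the
increasing part. Then $\Psi'(s)=\Psi'(t)$ forces $s=t$.

{\em Case $2\le p\le4$.} Here $\frac13\le a\le1$. If $a=1$, then
$g(w)=w+2>1$. If $a<1$, the inequality of arithmetic and geometric
means, with weights $1-a$ and $a$, gives
\[
g(w)\ge\left(\frac a{1-a}\right)^{1-a}\left(1+\frac1a\right)^a
\ge2^{-2/3}\,4^{1/3}=1.
\]
Thus $\Psi'$ is nonincreasing, which contradicts Equation
(\ref{eq:crit}). Hence $\kappa\le1$ in this case. Since
$2\le\alpha_p\le2\kappa$, we also obtain $\alpha_p=2$.

{\em Case $p>4$.} Here $a<\frac13$. The function $g$ first decreases
and then increases, and it tends to infinity at both ends. Moreover,
$g(1)>1$ and $g(8)<\frac23+\frac13=1$. So there are $s_1<s_2$, with
$\ln2<s_1<\ln9$, such that $\Psi'$ strictly decreases on $(0,s_1]$,
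strictly increases on $[s_1,s_2]$, and strictly decreases afterwards.
Suppose that $s<t$. Equation (\ref{eq:crit}) forces $t<s_2$, and then
$s<s_1<t$. It also gives $\Psi(s+t)-\Psi(t)>\kappa\Psi(s)$. Dividing
by $\Psi'(s+t)=\kappa\Psi'(s)$ and writing $\rho=\Psi/\Psi'$, we get
\[
\rho(s)<\int_t^{s+t}e^{\ell(\sigma)-\ell(s+t)}\,d\sigma .
\]
For $w\ge1$, the factor $1-w^{a-1}$ in Equation (\ref{eq:ell}) is
increasing and lies in $[0,1-1/w]$. On $[\ln2,\infty)$ we therefore
have
\[
\ell''\ge-(1+a)\left(1-\frac1w\right)a\left(1+\frac1w\right)
\frac{w^a}{(1+w^a)^2}\ge-\frac{a(1+a)}4\ge-\frac a3 .
\]
So on $[t,s+t]$ the function $\ell$ exceeds its chord by at most
$as^2/24$. As $\ell(t)<\ell(s+t)$, it follows that
\begin{equation}
\rho(s)<s\,e^{as^2/24}.
\label{eq:rho}
\end{equation}
If $s\le\ln2$, then $\ell'\le-a$ on $(0,s]$ by Equation
(\ref{eq:ell}), and so
\[
\rho(s)=\int_0^se^{\ell(\sigma)-\ell(s)}\,d\sigma\ge
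\int_0^se^{a(s-\sigma)}\,d\sigma\ge s\,e^{as/2}.
\]
This contradicts Equation (\ref{eq:rho}). If $s>\ln2$, we use
$\rho(\ln2)=1$ and $\rho'=1-\rho\ell'\ge1$ on $(0,s_1]$ to get
$\rho(s)\ge s+1-\ln2>s+0.3$. But $s<\ln9<2.2$ and $a<\frac13$, so
Equation (\ref{eq:rho}) gives $\rho(s)<1.07s<s+0.16$. This is again a
contradiction. Hence $s=t$, and Equation (\ref{eq:block}) is proved
for all $p$.

\paragraph{Growth of $\alpha_p$.}
Equation (\ref{eq:growth}) is clear for $p=1$. For $p>1$, let
$\psi(w)=(1+w^{-a})^{-1/a}$, so that
$\alpha_p=\sup_{w>0}\psi(w^2+2w)/\psi(w)$. The function $\psi$ is
increasing and satisfies $\psi(3w)\le3\psi(w)$, and we have
$w^2\le w^2+2w\le3\max(w,w^2)$. With $y=w^{-a}$,
\[
\frac{\psi(w^2)}{\psi(w)}=\left(\frac{1+y}{1+y^2}\right)^{p-1}.
\]
The maximum of $(1+y)/(1+y^2)$ is $(1+\sqrt2)/2$, attained at
$y=\sqrt2-1$. This gives Equation (\ref{eq:growth}) and completes the
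proof of Lemma \ref{lem:block}.

\subsection{Hardness of every smaller ratio}
\label{sec:lower}

A Label Cover instance consists of a bipartite graph $(U,V,E)$ and a
map $\pi_e:[qd]\to[q]$ for each edge. A labeling assigns
$t(u)\in[qd]$ to each $u\in U$ and $l(v)\in[q]$ to each $v\in V$. It
{\em satisfies} the edge $e=(u,v)$ if $\pi_e(t(u))=l(v)$. We use the
following form of the results of Feige \cite{Feige98} and Raz
\cite{Raz98}.

\begin{quote}
For every $\delta>0$ there are constants $q\ge2$, $d$ and $D$ with the
following property. Consider instances in which each side of the graph
is regular, with degree between $1$ and $D$, and every $\pi_e$ is
exactly $d$-to-one. It is NP-hard to distinguish those in which some
labeling satisfies all edges (yes-instances) from those in which no
labeling satisfies more than $\delta|E|$ edges (no-instances).
\end{quote}

Only the $d$-to-one condition needs comment. Feige shows that, for
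3CNF formulas with three distinct variables per clause and five
occurrences per variable, it is NP-hard to distinguish satisfiable
formulas from those in which a fixed positive fraction of the clauses
must be violated. Join each clause to its variables. Label variables
by truth values, and clauses by their seven satisfying assignments.
Now duplicate the three assignments with exactly one true literal.
This leaves the optimum unchanged and makes every map $5$-to-one. By
Raz's parallel repetition theorem, the $n$-fold product has the
required gap for a constant $n$, with $q=2^n$ and $d=D=5^n$.

\paragraph{The matrix.}
Let $\F$ be a field of prime order, and let $A\subset\F$ have density
$x=|A|/|\F|\in(0,1)$. Let $H=\F^h$ and $G=|H|^{qd}$, where $h$ is a
constant with $|H|\ge D$. All constants are fixed at the end of the
proof.

Each $u\in U$ has $G$ {\em core rows} $(u,\xi)$, where
$\xi=(\xi_1,\ldots,\xi_{qd})\in H^{qd}$. Each $v\in V$ has $G$ {\em
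core columns} $(v,\eta)$, where
$\eta=(\eta_1,\ldots,\eta_q)\in(H^d)^q$. For an edge $e=(u,v)$ and
$l\in[q]$, let $\xi^{e,l}\in H^d$ list the $\xi_t$ with $\pi_e(t)=l$,
in increasing order of $t$. The map
$\xi\mapsto(\xi^{e,1},\ldots,\xi^{e,q})$ is a bijection. Using the
standard inner product on $H^d=\F^{hd}$, define
\[
Z_l=\langle\xi^{e,l},\eta_l\rangle,\qquad
X\big((u,\xi),(v,\eta)\big)=\prod_{l=1}^q\one[Z_l\in A].
\]
We call these $T=|E|G^2$ entries {\em active}, and we write
$Z=(Z_1,\ldots,Z_q)$. If $(u,v)\notin E$, the corresponding entries
are $0$.

Let $\Delta=\lceil2^p\rceil T$. For each $u$, add $\Delta$ identical
{\em marker columns}, which are $1$ in the core rows of $u$ and $0$
elsewhere. For each $v$, add $\Delta$ identical {\em marker rows},
which are $1$ in the core columns of $v$ and $0$ elsewhere. The
resulting matrix has polynomial size. Finally, set
\[
K_r=\frac{|U|G}{|H|}+|V|,\qquad K_c=\frac{|V|G}{|H|^d}+|U|.
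\]
The sizes of $U$ and $V$ are within a factor $D$ of each other, and
$G/|H|\ge D$. Hence
\begin{equation}
K_r\le\frac{2|U|G}{|H|},\qquad K_c\le\frac{2|V|G}{|H|}.
\label{eq:K}
\end{equation}
The costs of losing one bit and two bits will be
\[
c_1=x^{q-1}\phi(x)\qquad\text{and}\qquad c_2=x^{q-2}\phi(x^2).
\]

\paragraph{One-way clusterings.}
Divide the rows into $|U|+|V|\le K_r$ {\em classes}: the core rows of
each $u$, and the marker rows of each $v$. Only active entries vary
within a class, so this partition has one-way cost at most $T$.

Take an optimal row clustering in which identical rows share a
cluster. One exists, since we may assign each row to a nearest center
and break ties consistently. Representing a $0$ and a $1$ by the same
number costs at least $2\phi(\frac12)=2^{1-p}$. If a core row of $u$
shared a cluster with a row of another class, the marker columns of
$u$ would cost at least $2^{1-p}\Delta>T$. If the marker rows of $v$
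and of $v'\ne v$ shared a cluster, a single core column of $v$ would
cost as much. So no cluster meets two classes.

Each marker class needs just one cluster. Each core class has the
constant size $G$, so we can find its best partition into every
possible number of clusters by enumeration. Dynamic programming then
distributes the remaining $K_r-|V|$ clusters optimally among the core
classes. The same argument applies to the columns. This proves (i).

\paragraph{Yes-instances.}
Take a labeling that satisfies all edges. Group the core rows of $u$
that agree in all coordinates except $\xi_{t(u)}$. Group the core
columns of $v$ that agree in all coordinates except $\eta_{l(v)}$.
Make each marker class a cluster. This uses $K_r$ row clusters and
$K_c$ column clusters, and every bicluster without active entries is
constant.

Consider a bicluster belonging to the edge $e=(u,v)$. Since
$\pi_e(t(u))=l(v)$, every $Z_l$ with $l\ne l(v)$ is constant on it. If
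all these values lie in $A$, represent the bicluster by a minimizer in
Equation (\ref{eq:phi}) for $\theta=x$. Otherwise its entries are all
$0$, and we represent it by $0$. If $Z$ were uniform on $\F^q$, the
expected error of an entry would be $c_1$. For fixed $\xi$ and uniform
$\eta$, the vector $Z$ is indeed uniform unless some $\xi^{e,l}$ is
zero. This happens for at most a fraction $q/|H|$ of the $\xi$. No
entry costs more than $1$, so
\begin{equation}
L^*\le b_1T,\qquad b_1=c_1+q/|H|.
\label{eq:yes}
\end{equation}

\paragraph{No-instances.}
Consider any $\beta$-biclustering. If a row cluster contains core rows
of two different vertices, the marker columns alone cost more than
$T$. The same holds for column clusters and marker rows. Our constant
$b_2$ will be at most $1$, so we may assume that neither happens. Let
$z(i,j)\in[0,1]$ be the optimal representative of the bicluster
containing the entry $(i,j)$.

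We first extract labels from the clusters. Let $k$ be a large
constant. A {\em row bundle with label $t$} is a set of $k$ core rows,
all in one cluster, whose coordinates $\xi_t$ are pairwise distinct.
From each cluster, remove disjoint bundles for as long as possible,
fixing one label for each bundle. The remaining core rows of the
cluster take fewer than $k$ values in every coordinate, so there are
at most $k^{qd}$ of them. By Equation (\ref{eq:K}), at most a fraction
$2\beta k^{qd}/|H|$ of all core rows lie outside the bundles. Form
column bundles with labels $l\in[q]$ in the same way, using the
coordinates $\eta_l$. The same bound holds for them.

Pick a uniformly random active entry, and let $e$ be its edge. By
regularity, its row is uniform among the core rows and its column is
uniform among the core columns. The probability that both lie in
bundles, with labels $t$ and $l$ such that $\pi_e(t)=l$, is at most
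$\delta$. To see this, give each vertex the label of one of its core
rows or columns, chosen uniformly and independently, using an
arbitrary label if the choice lies in no bundle. The expected fraction
of satisfied edges is at least the probability in question, and it is
at most $\delta$. Consequently, with probability at least
\begin{equation}
1-\delta-4\beta k^{qd}/|H|,
\label{eq:mismatch}
\end{equation}
the row and the column lie in bundles whose labels violate $\pi_e$.

Now fix an edge $e=(u,v)$ and two distinct labels $l,l'\in[q]$. Let
$I$ be the union of the row bundles of $u$ with labels in
$\pi_e^{-1}(l)$. Let $J$ be the union of the column bundles of $v$
with label $l'$. With expectations taken over uniform $\xi$ and
$\eta$, we claim that
\begin{equation}
\E\left[\one_{I\times J}\,|X-z|^p\right]\ge
c_2\,\E\left[\one_{I\times J}\right]
-|\F|^q\left(k^{-1/2}+|H|^{-1/2}\right).
\label{eq:claim}
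\end{equation}

Let $\omega$ be a primitive complex root of unity of order $|\F|$. For
$\lambda\in\F^q$, put $\chi_\lambda(\xi,\eta)=\omega^{\lambda\cdot Z}$.
For two rows $\xi$ and $\tilde\xi$ we have
\begin{equation}
\E_\eta\left[\chi_\lambda(\xi,\eta)\overline{\chi_\lambda(\tilde\xi,\eta)}\right]
=\prod_{n:\,\lambda_n\ne0}\one\left[\xi^{e,n}=\tilde\xi^{e,n}\right],
\label{eq:orth}
\end{equation}
and the analogous identity holds for two columns. We draw two
consequences.

First, let $f$ be a function with $|f|\le1$ that vanishes outside
$I\times J$ and is constant on each product of a row bundle and a
column bundle. Then
\begin{equation}
\left|\E[f\chi_\lambda]\right|\le k^{-1/2}
\qquad\text{if }\lambda_l\ne0\text{ or }\lambda_{l'}\ne0.
\label{eq:bundle}
\end{equation}
Indeed, suppose that $\lambda_l\ne0$. The rows of a bundle
$B\subseteq I$ have distinct vectors $\xi^{e,l}$, so Equation
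(\ref{eq:orth}) gives
\[
\E_\eta\Big|\frac1k\sum_{\xi\in B}\chi_\lambda(\xi,\eta)\Big|^2=\frac1k.
\]
For fixed $\eta$, the function $f$ is constant on $B$. By the
Cauchy--Schwarz inequality, $B$ contributes at most $(k/G)k^{-1/2}$ to
$|\E[f\chi_\lambda]|$. There are at most $G/k$ bundles, which gives
Equation (\ref{eq:bundle}). If $\lambda_{l'}\ne0$, we use the column
bundles instead.

Second, for every $\lambda\ne0$, the Cauchy--Schwarz inequality and
Equation (\ref{eq:orth}) give
\begin{equation}
\left|\E[\one_{I\times J}\chi_\lambda]\right|^2\le
\E_\eta\left|\E_\xi[\one_I\chi_\lambda]\right|^2\le|H|^{-d}\le|H|^{-1}.
\label{eq:lindsey}
\end{equation}

For $y\in[0,1]$ and $\zeta\in\F^q$, let
$F_y(\zeta)=\left|\prod_n\one[\zeta_n\in A]-y\right|^p$, so that the
error of an entry is $F_z(Z)$. In the Fourier expansion
$F_y(\zeta)=\sum_\lambda\widehat F_y(\lambda)\omega^{\lambda\cdot\zeta}$,
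every coefficient has modulus at most $1$. Let $F'_y$ be the average
of $F_y$ over the coordinates $\zeta_l$ and $\zeta_{l'}$. Its
expansion consists of the terms with $\lambda_l=\lambda_{l'}=0$. Since
$z$ is constant on biclusters, Equation (\ref{eq:bundle}) applies to
$f=\one_{I\times J}\widehat F_z(\lambda)$ for each of the other terms.
Hence
\[
\E\left[\one_{I\times J}F_z(Z)\right]\ge
\E\left[\one_{I\times J}F'_z(Z)\right]-|\F|^qk^{-1/2}.
\]
Two independent uniform elements of $\F$ both lie in $A$ with
probability $x^2$. By Equation (\ref{eq:phi}), for every $y$,
\[
F'_y(\zeta)\ge\phi(x^2)\prod_{n\ne l,l'}\one[\zeta_n\in A].
\]
The right-hand side does not depend on $y$. Its mean is $c_2$, and its
other Fourier coefficients have modulus at most $1$. Applying Equation
(\ref{eq:lindsey}) to those terms proves Equation (\ref{eq:claim}).

For a fixed edge, the rectangles $I\times J$ of different pairs
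$(l,l')$ are disjoint. Together they contain exactly the entries whose
bundle labels violate $\pi_e$. Sum Equation (\ref{eq:claim}) over the
pairs, average over the edges, and use the bound (\ref{eq:mismatch}).
It follows that the biclustering costs at least $b_2T$, where
\begin{equation}
b_2=c_2\left(1-\delta-\frac{4\beta k^{qd}}{|H|}\right)
-q^2|\F|^q\left(k^{-1/2}+|H|^{-1/2}\right).
\label{eq:no}
\end{equation}

\paragraph{Choice of constants.}
The ratio $c_2/c_1=\phi(x^2)/(x\phi(x))$ is continuous in $x$ and does
not depend on $q$. Fractions with prime denominator are dense in
$(0,1)$. By Equation (\ref{eq:alpha}), we can therefore choose $\F$,
$A$ and $\delta$ such that $(1-\delta)c_2/c_1>\alpha_p-\varepsilon$.
This fixes $q$, $d$ and $D$, and hence the positive numbers $c_1$ and
$c_2$. Now choose $k$ large, and after that $h$ large. By Equations
(\ref{eq:yes}) and (\ref{eq:no}), the ratio $b_2/b_1$ comes
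arbitrarily close to $(1-\delta)c_2/c_1$, so we can make it exceed
$\alpha_p-\varepsilon$. This proves Lemma \ref{lem:hard}.

For example, under $L_1$-norm we take $x$ just above $1/\sqrt2$, and
$c_2/c_1=(1+x)/x$ approaches $1+\sqrt2$. Under $L_2$-norm we take $x$
close to $1$, and $c_2/c_1=1+x$ approaches $2$.

\subsection{One-way clustering with additional clusters}
\label{sec:oneway}

We first construct a polynomial number of candidate centers. By
concavity, $\phi(\theta)\ge2^{1-p}\min(\theta,1-\theta)$. Choose
$\tau\in(0,\frac14)$ such that $\theta\le(1+\gamma)\phi(\theta)$ for
all $\theta\le2\tau$. Then choose $\nu\in(0,\tau/2]$ with
$2\nu\le\gamma\phi(\tau/2)$, and an integer
$n\ge2^{p-1}/(\gamma\nu^2)$.

Each of the $N^n$ sequences of $n$ rows defines a candidate. In a
column where the sequence has density $\hat\theta$, the candidate is
$0$ if $\hat\theta\le\tau$, it is $1$ if $\hat\theta\ge1-\tau$, and
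otherwise it is a minimizer in Equation (\ref{eq:phi}) for
$\hat\theta$.

Draw the $n$ rows uniformly and independently from one cluster of an
optimal row clustering. Consider a column in which this cluster has
density $\theta$. If $|\hat\theta-\theta|\le\nu$, the mean error of the
candidate over the cluster is at most $(1+\gamma)\phi(\theta)$. In the
first two cases this follows from the choice of $\tau$. In the third
case the error is at most $\phi(\theta)+2\nu$, and
$\tau/2\le\theta\le1-\tau/2$, so it follows from the choice of $\nu$.
By Chebyshev's inequality, $|\hat\theta-\theta|>\nu$ has probability
at most $\theta(1-\theta)/(n\nu^2)\le\gamma\phi(\theta)$, and the mean
error never exceeds $1$. The expected mean error is thus at most
$(1+2\gamma)\phi(\theta)$. Summing over columns and clusters, we see
that some set of at most $K_r$ candidates has cost
$\Lambda\le(1+2\gamma)L_R$ when every row is assigned to its best
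center.

The algorithm starts with at most $K_r$ rows as centers, chosen by the
local search of \cite{Arya04} for Hamming distance. This takes
polynomial time and is within a factor $6$ of the best choice of rows.
By the triangle inequality, the best choice of rows is within a factor
$2$ of the one-way optimum for $p=1$, which is at most $2^{p-1}L_R$.
The cost of 0--1 valued centers does not depend on $p$, so the initial
cost is at most $6\cdot2^pL_R$.

Now repeatedly add the candidate that lowers the cost most. If the
current cost is $c>\Lambda$, then adding the whole set of candidates
found above saves at least $c-\Lambda$. This saving is at most the sum
of their individual savings, so the best single candidate saves at
least $(c-\Lambda)/K_r$. After
$\lceil K_r\ln(6\cdot2^p/\gamma)\rceil$ steps the cost is at most
$\Lambda+\gamma L_R\le(1+3\gamma)L_R$. This proves Lemma
\ref{lem:oneway}.

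\section{Conclusions}

For 0--1 valued matrices and every finite $L_p$-norm, separate row and
column clusterings give the ratio $\alpha_p$, and no efficient way of
coordinating them has a better worst case unless P${}={}$NP. In
particular, neither of the constants $1+\sqrt2$ and $2$ of
\cite{PHG08} can be lowered by changing the algorithm. Since the ratio
$2$ is proved there for real valued matrices, it is the exact
threshold for those as well, given optimal one-way clusterings.

Two questions remain. We have not determined the threshold for real
valued matrices and general $p$. Also, if no additional clusters are
allowed and no one-way clusterings are supplied, the best
polynomial-time ratio lies between $\alpha_p$ and $\alpha_p$ times the
best one-way ratio. For $p=2$, the $(3+\ln2+\varepsilon)$-approximation
for $K$-means \cite{Anand26} places it between $2$ and $7.39$.

\begin{thebibliography}{99}

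\bibitem{ADK12}
A.~Anagnostopoulos, A.~Dasgupta and R.~Kumar.
A constant-factor approximation algorithm for co-clustering.
{\em Theory of Computing} 8 (2012) 597--622. Preliminary version in
PODS 2008.

\bibitem{Anand26}
A.~Anand, M.~Charikar, V.~Cohen-Addad, R.~Gao, F.~Grandoni, E.~Lee,
A.~Sharma and E.~van Wijland.
Spectral dual fitting for $k$-means. arXiv:2607.14654, 2026.

\bibitem{Arya04}
V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala and V.~Pandit.
Local search heuristics for $k$-median and facility location problems.
{\em SIAM Journal on Computing} 33 (2004) 544--562.

\bibitem{BFHN15}
L.~Bulteau, V.~Froese, S.~Hartung and R.~Niedermeier.
Co-clustering under the maximum norm. arXiv:1512.05693, 2015.

\bibitem{CG88}
B.~Chor and O.~Goldreich.
Unbiased bits from sources of weak randomness and probabilistic
communication complexity.
{\em SIAM Journal on Computing} 17 (1988) 230--261.

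\bibitem{CKL22}
V.~Cohen-Addad, Karthik C.~S. and E.~Lee.
Johnson Coverage Hypothesis: inapproximability of $k$-means and
$k$-median in $\ell_p$-metrics. SODA 2022. arXiv:2111.10912.

\bibitem{Feige98}
U.~Feige. A threshold of $\ln n$ for approximating set cover.
{\em Journal of the ACM} 45 (1998) 634--652.

\bibitem{Feige14}
U.~Feige. NP-hardness of hypercube 2-segmentation.
arXiv:1411.0821, 2014.

\bibitem{IKI94}
M.~Inaba, N.~Katoh and H.~Imai.
Applications of weighted Voronoi diagrams and randomization to
variance-based $k$-clustering. SoCG 1994, 332--339.

\bibitem{JSB08}
S.~Jegelka, S.~Sra and A.~Banerjee.
Approximation algorithms for Bregman co-clustering and tensor
clustering. arXiv:0812.0389, 2008.

\bibitem{MMSW15}
K.~Makarychev, Y.~Makarychev, M.~Sviridenko and J.~Ward.
A bi-criteria approximation algorithm for $k$ means.
arXiv:1507.04227, 2015.

\bibitem{OR02}
R.~Ostrovsky and Y.~Rabani.
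Polynomial-time approximation schemes for geometric min-sum median
clustering. {\em Journal of the ACM} 49 (2002) 139--156.

\bibitem{PHG08}
K.~Puolam\"aki, S.~Hanhij\"arvi and G.~C.~Garriga.
An approximation ratio for biclustering.
{\em Information Processing Letters} 108 (2008) 45--49.
arXiv:0712.2682.

\bibitem{Raz98}
R.~Raz. A parallel repetition theorem.
{\em SIAM Journal on Computing} 27 (1998) 763--803.

\end{thebibliography}

\end{document}
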